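# The Walk-Length Hierarchy of Walk Message Passing Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\ell$-walk message passing neural network (MPNN) updates the feature of a pair of vertices by summing messages over all walks of length $\ell$ between them. For every $\ell\geq2$, these networks distinguish the same graphs as the two-dimensional Weisfeiler-Leman test, which suggests that longer walks only save rounds. We show that this is not so once the size of messages is taken into account. For every $\ell\geq3$, there is a property of unlabelled graphs which a fixed six-round $\ell$-walk MPNN with ReLU activations decides on graphs of all sizes, and which no ReLU network with shorter walks decides, whatever its depth, width and real weights.

We also quantify what it costs to shorten walks by one step. For graphs with $n$ vertices and $K\leq n^{1/3}$ labels, and for $\mathcal O(\log n)$-bit messages, replacing one scalar $\ell$-walk layer takes total width $\Theta(K)$ in the worst case. For real labels, it takes total width $\Omega(n)$ when $\ell$ is odd and $\Omega(\sqrt n)$ when $\ell$ is even, even with exact arithmetic and arbitrary piecewise smooth functions. All lower bounds allow any number of rounds. They rest on a simulation of walk MPNNs by number-on-forehead communication protocols.

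## 1 Introduction

Second-order graph neural networks (GNNs) keep a feature for every pair of vertices. Maron et al. (2019) showed that one matrix multiplication per layer gives such networks the distinguishing power of the two-dimensional (folklore) Weisfeiler-Leman test, 2-WL. Geerts (2020) placed them in a family of $\ell$-walk MPNNs, in which a message is an arbitrary function of the $\ell$ features along a walk. These networks match the $\ell$-walk refinement of Lichter et al. (2019), one round of which is subsumed by $\lceil\log\ell\rceil$ rounds of 2-WL. As far as distinguishing power is concerned, walk length can therefore be exchanged for depth.

This exchange relies on injective encodings of multisets, whose dimension or bit length is very large. Small networks are enough to separate a given pair of graphs (Hordan et al., 2024; see Aamand et al., 2022, for 1-WL). That does not tell us whether a small network can reproduce the output of another small network on all inputs. We therefore ask: *can extra rounds replace longer walks when messages have to stay small?*

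Related questions have been studied for other architectures. The closest result is that of Grohe and Rosenbluth (2024). They show that letting the messages of an ordinary GNN depend on their target increases its power when one network has to work for all graph sizes. Their separating query, like ours, compares counts. Loukas (2020) and Rohatgi et al. (2024) obtain lower bounds for GNNs from communication bottlenecks in the input graph. Sanford et al. (2023) separate third-order attention from a single layer of standard attention, and conjecture such a separation for several layers. We know of no earlier separation between walk lengths that holds at every depth.

The difficulty is that a walk MPNN works on the complete graph, so a balanced cut is crossed by $\Theta(n^2)$ features. We create a bottleneck by symmetry instead. Our contributions are the following, where $n_\ell:=n$ for odd $\ell$ and $n_\ell:=\sqrt n$ for even $\ell$.

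1. For every $\ell\geq3$ we construct graphs that hold the inputs of $\lfloor\ell/2\rfloor+1$ parties. A walk of length $\ell$ can read from all inputs. Any network with shorter walks reduces to a number-on-forehead protocol in which only a constant number of message sums is announced per round.
2. For graphs with $K$ labels, we determine the worst-case cost of shortening the walks of a layer by one step, up to a constant factor.
3. For real labels, we prove a lower bound that assumes nothing about precision. The hard layer sums the exponential of the product of the labels on a walk.
4. For unlabelled graphs, we show that ReLU walk MPNNs form a strict hierarchy in $\ell$, which lies entirely within the properties invariant under 2-WL.

| Input graphs | Total width with walks of length $\ell$ | Total width with shorter walks | Restriction on the latter |
|---|---|---|---|
| $K\leq n^{1/3}$ labels | $1$ | $\Theta(K)$ | $\mathcal O(\log n)$-bit messages |
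| real labels | $1$ | $\Omega(n_\ell)$ | piecewise smooth functions |
| unlabelled | $7$ | $\Omega(n_\ell/\log n)$ and $\mathcal O(n)$ | $\mathcal O(\log n)$-bit messages |

*Table 1: The separations. Total width is the message dimension summed over all rounds.*

**Organisation of the paper.** Section 2 contains the definitions, and Section 3 an upper bound on the cost of shorter walks. Section 4 turns walk MPNNs into protocols. Lower bounds for countable and uncountable label domains follow in Section 5. Section 6 treats concrete GNNs on unlabelled graphs, and Section 7 concludes.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and take logarithms in base two. Throughout, $\ell\geq3$ is fixed, $n$ is sufficiently large, and constants in asymptotic notation may depend on $\ell$.

**Labelled graphs.** As in Geerts (2020), graphs are regarded as complete. A graph $G$ is thus a vertex set $V$ with a labelling $\eta:V^2\to\mathbb R^{s}$. All graphs that we construct have symmetric labellings and give loops a label of their own. An unlabelled simple graph is represented by two bits per pair, which indicate loops and edges. A *walk* of length $r$ is any sequence $(v_0,\dots,v_r)$ of vertices, and its *steps* are the pairs $(v_{i-1},v_i)$.

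**Walk MPNNs.** An $\ell$-walk MPNN $M$ with $T$ rounds starts from $\eta^{(0)}:=\eta$. Round $t$ has a walk length $r\in\{2,\dots,\ell\}$ and computes
$$
\begin{aligned}
\mathbf m^{(t)}(v,w)&:=\sum_{v=v_0,v_1,\dots,v_r=w}\mathrm{Msg}^{(t)}\bigl(\eta^{(t-1)}(v_0,v_1),\dots,\eta^{(t-1)}(v_{r-1},v_r)\bigr)\in\mathbb R^{d_t},\\
\eta^{(t)}(v,w)&:=\mathrm{Upd}^{(t)}\bigl(\eta^{(t-1)}(v,w),\mathbf m^{(t)}(v,w)\bigr).
\end{aligned}
$$
Its output on $G$ is $\eta_M^G:=\eta^{(T)}$. Geerts (2020) takes $r=\ell$ in every round. This makes no difference, because features can remember which pairs are loops, and short walks can then be padded with loops. Unless stated otherwise, the message and update functions are arbitrary and may depend on $n$.

We say that $M$ *simulates* $M'$ on a class $\mathcal G$ of graphs if there is a function $g$ such that $\eta_{M'}^G(v,w)=g(\eta_M^G(v,w))$ for all $G\in\mathcal G$ and all $v,w$. This is refinement of labellings, applied across the class. No regularity is required of $g$.

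**Width and bandwidth.** The *total width* of $M$ is $D:=\sum_t d_t$. Given a class of $n$-vertex graphs, let $Y_t$ consist of all sums of round-$t$ messages over a set of walks between one pair of vertices in one graph of the class. The *bandwidth* of $M$ on the class is $\beta:=\sum_t\lceil\log|Y_t|\rceil$.

We say that $M$ has *$b$-bit messages* if, up to a common scale factor, all coordinates of messages are integers of absolute value at most $2^b$. In that case $|Y_t|\leq(2^{b+1}n^{\ell-1}+1)^{d_t}$, and so
$$
\beta=\mathcal O\bigl(D(b+\log n)\bigr).\tag{1}
$$
Neither measure charges for the size of features or for the cost of evaluating functions. A read-out that sums a function of the final features over all pairs can be implemented by two further 2-walk rounds, so it needs no separate treatment.

**Number-on-forehead protocols.** In the model of Chandra et al. (1983), an input $x=(x_1,\dots,x_k)$ is shared by $k$ parties. Party $h$ sees $x_{-h}$, that is, everything except $x_h$. The parties broadcast bits according to a deterministic protocol, and the output is a function of the transcript. The *cost* is the largest number of bits broadcast. The indicator of the inputs that lead to a given transcript has the form $\prod_h\chi_h(x_{-h})$, with each $\chi_h$ taking values in $\{0,1\}$.

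We use the following theorem of Rao and Yehudayoff (2015): *every protocol that decides whether $k$ subsets of $[m]$ have a common element has cost $\Omega(m/4^k)$.*

## 3 Upper bound on the cost of shorter walks

One step can always be removed by tabulating over the last label.

**Proposition 3.1.** *Let $M'$ be a one-round $\ell$-walk MPNN of width $d$, and let $\Sigma$ be a set of $K$ labels. On graphs with labels in $\Sigma$, $M'$ is simulated by a two-round $(\ell-1)$-walk MPNN $M$ of total width $(K+1)d$. If $M'$ has $b$-bit messages, then $M$ has $(b+\mathcal O(\log n))$-bit messages.*

*Proof.* We may assume that $M'$ uses walks of length $\ell$. In its first round, $M$ computes for each $c\in\Sigma$ the vector
$$
z_c(v,u):=\sum_{v=v_0,\dots,v_{\ell-1}=u}\mathrm{Msg}_{M'}\bigl(\eta(v_0,v_1),\dots,\eta(v_{\ell-2},v_{\ell-1}),c\bigr),
$$
and stores these vectors together with $\eta(v,u)$. Its second round computes $\sum_u z_{\eta(u,w)}(v,u)$. This is the aggregated message of $M'$ at $(v,w)$, and $M$ applies the update function of $M'$ to it. Each message of $M$ consists of sums of at most $n^{\ell-2}$ messages of $M'$. ∎

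**Remark 3.2.** If the message is a coordinatewise product $g_1(a_1)\cdots g_\ell(a_\ell)$, then the layer is an iterated matrix product. In that case $\ell-1$ rounds with walks of length two suffice, each of the same width. This is the case of multiple matrix multiplications discussed by Geerts (2020). We will see that for general messages the factor $K$ cannot be avoided.

## 4 Walk MPNNs as communication protocols

Let $k:=\lfloor\ell/2\rfloor+1$. Thus $\ell=2k-1$ with $k\geq2$, or $\ell=2k-2$ with $k\geq3$. All our lower bounds use the same vertex set and the same group of symmetries.

**Vertices.** Let $p$ be a prime, and let $\theta_s$ be the translation $z\mapsto z+s$ of $\mathbb Z_p$. For $i\in[k]$ we define a group $\Gamma_i$, a set $B_i$ and a map $\pi_i:B_i\to\mathbb Z_p$.

- If $\ell$ is odd or $i\geq3$, then $\Gamma_i$ is the group of translations, $B_i$ is a copy of $\mathbb Z_p$, and $\pi_i$ is the identity.
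- If $\ell$ is even and $i\in\{1,2\}$, then $\Gamma_i$ is the group of all affine bijections of $\mathbb Z_p$. We let $B_1=B_2=L:=\mathbb Z_p^2$, and $\pi_i$ is the $i$th coordinate.

For odd $\ell$ we put $L:=\emptyset$. Let $A_i$ and $C_i$ be copies of $\Gamma_i$, and let $V_i:=A_i\cup B_i\cup C_i$. The vertex set is
$$
V:=V_1\cup\dots\cup V_k\cup U\cup Z,
$$
where $|U|=(k+1)(k+4)/2$ and $Z$ is padding. Apart from $B_1=B_2$ for even $\ell$, the sets $A_i,B_i,C_i,U,Z$ are pairwise disjoint. The sets $C_i$ and $U$ only play a role in Section 6. By Bertrand's postulate, we can choose $p=\Theta(n_\ell)$ and $Z$ so that $|V|=n$.

**Symmetries.** The group $\Gamma_i$ acts on $A_i$ and $C_i$ by left multiplication, and on $B_i$ through the coordinate $\pi_i$. It fixes all vertices outside $V_i$. Put $\Gamma:=\Gamma_1\times\dots\times\Gamma_k\times\mathrm{Sym}(Z)$. Its orbits on $V$ are the sets $A_i,B_i,C_i,Z$ and the singletons in $U$, so there are $\mathcal O(1)$ of them.

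For $a\in A_i\cup C_i$ and $b\in B_i$ we define the *position* $\mathrm{pos}(a,b):=a^{-1}(\pi_i(b))$. It is $\Gamma$-invariant, and
$$
\mathrm{pos}(a\theta_s,b)=\mathrm{pos}(a,b)-s.\tag{2}
$$

**Private and public pairs.** A pair in $V_i^2\setminus L^2$ is *private to $i$*. No pair is private to two parties, and a pair that is private to none is *public*. For $a\in A_i$ and $b\in B_i$, we call $(a,b)$ and $(b,a)$ *data pairs of $i$* with position $\mathrm{pos}(a,b)$. They are private to $i$.

Fix $v^*\in A_1$ and $w^*\in B_k$. The pair $(v^*,w^*)$ is public. A walk of length $\ell$ is *complete* if, for every $i$, one of its steps is a data pair of $i$.

**Proposition 4.1.**

*(a) A walk that has a step private to $i$ for every $i\in[k]$ has length at least $\ell$. If its length is $\ell$, then it has exactly one step private to each $i$, and its other steps are public and are not loops.*

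*(b) There is an integer $N\geq1$ such that, for every $(j_1,\dots,j_k)\in\mathbb Z_p^k$, exactly $N$ complete walks from $v^*$ to $w^*$ have their data pair of $i$ in position $j_i$ for all $i$.*

*Proof.* (a) Choose one step private to each party, and list these steps in the order of the walk. Consider two successive ones, private to $i$ and $j$. Unless $\ell$ is even and $\{i,j\}=\{1,2\}$, one of $V_i,V_j$ is disjoint from all the other sets $V_h$. A further step must then lie between the two chosen steps. This happens at least $\ell-k$ times, so the length is at least $\ell$. In the case of equality, every step that was not chosen joins two such sets $V_i$ and $V_j$. It is therefore public and not a loop.

(b) Let $N_v(\mathbf j)$ be the number in question for walks from $v\in A_1$ to $w^*$. It does not depend on $v$, because $\Gamma_1$ is transitive on $A_1$ and fixes $w^*$. For $\mathbf s\in\mathbb Z_p^k$, consider the permutation of $V$ that sends each $a\in A_i$ to $a\theta_{s_i}$ and fixes everything else. By (2), it shows that $N_v(\mathbf j)=N_{v\theta_{s_1}}(\mathbf j-\mathbf s)$. Hence the number does not depend on $\mathbf j$ either.

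It is positive, since a complete walk is obtained by visiting $A_1,B_1,A_2,B_2,\dots,A_k,B_k$ for odd $\ell$, and $A_1,L,A_2,A_3,B_3,\dots,A_k,B_k$ for even $\ell$. ∎

A family of graphs $G_x=(V,\eta_x)$, indexed by $x=(x_1,\dots,x_k)$, is *distributed* if:

- every $\eta_x$ is $\Gamma$-invariant;
- the labels of public pairs do not depend on $x$;
- the labels of pairs private to $i$ depend only on $x_i$.

By Proposition 4.1, a short walk avoids the private pairs of some party. That party can evaluate its message, much as in the simulation of circuits of small bottom fan-in by Håstad and Goldmann (1991). To iterate this, we must show that private features learn very little about the other inputs, although there are many private features and they all receive messages from the whole graph.

**Proposition 4.2.** *Let $(G_x)$ be a distributed family and let $M$ be an $(\ell-1)$-walk MPNN. For every round $t$ there is a list $\mathbf y_t(x)$ of $\mathcal O(1)$ vectors in $\mathbb R^{d_t}$ with the following properties.*

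*(a) Each entry of $\mathbf y_t$ is the sum of the round-$t$ messages over a fixed set of walks between one pair of vertices.*

*(b) For each entry of $\mathbf y_t$ there is an $h\in[k]$ such that the entry is a function of $x_{-h},\mathbf y_1,\dots,\mathbf y_{t-1}$.*

*(c) After round $t$, the feature of a public pair is a function of $\mathbf y_1,\dots,\mathbf y_t$. The feature of a pair private to $i$ is a function of $x_i,\mathbf y_1,\dots,\mathbf y_t$.*

*The functions in (b) and (c) are built from the input labels and from the functions of $M$ by composition and finite sums.*

*Proof.* The features in every round are $\Gamma$-invariant, by induction on $t$. If $(v,w)$ is public, we call every walk from $v$ to $w$ *remote*. If $(v,w)$ is private to $i$, we call such a walk remote when it has a step private to some $j\neq i$. Let $R_t(v,w)$ be the sum of the round-$t$ messages over the remote walks from $v$ to $w$. It is $\Gamma$-invariant as well.

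We first show that $V^2$ splits into $\mathcal O(1)$ classes, independent of $x$, on each of which $R_t$ is constant.

For public pairs we take the orbits of $\Gamma$ as classes. There are at most four orbits in $L^2$, since the affine group is 2-transitive, and at most two in $Z^2$. For any other public pair, each factor of $\Gamma$ moves at most one of its two vertices. The orbit of the pair is then the product of two vertex orbits. So there are $\mathcal O(1)$ public classes.

Now let $(v,w)$ be private to $i$. We claim that
$$
R_t(v,w)=R_t(v,\gamma w)\qquad\text{for all }\gamma\in\Gamma_i.\tag{3}
$$
A remote walk from $v$ to $w$ visits the set $\bigcup_{j\neq i}(V_j\setminus L)$, which $\gamma$ fixes pointwise. Apply $\gamma$ to the part of the walk that starts at its first visit to this set. Every step is either unchanged or replaced by its image under $\gamma$. We thus obtain a remote walk from $v$ to $\gamma w$ with the same sequence of features. The same operation with $\gamma^{-1}$ is the inverse, which proves (3).

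Let $O$ and $O'$ be the orbits of $v$ and $w$. Then $R_t$ is constant on $O\times O'$. Indeed, by $\Gamma$-invariance it suffices to compare $(v,w)$ with $(v,w')$ for $w'\in O'$. If $O'\neq L$, then $\Gamma_i$ is transitive on $O'$, and (3) applies. If $O'=L$, then $i\in\{1,2\}$ and $v\in A_i\cup C_i$. We change the $i$th coordinate of $w$ using (3), and the other coordinate using $\Gamma_{3-i}$, which fixes $v$. The sets $O\times O'$ therefore serve as classes for the private pairs.

Choose a representative pair in each class. By Proposition 4.1(a), each of its remote walks has no step private to $h$ for some $h\in[k]$. Assign the walk to the least such $h$. For every class and every $h$, the list $\mathbf y_t$ contains the sum of the messages of the walks assigned to $h$. This gives (a). Moreover, every value of $R_t$ is a sum of $k$ entries of $\mathbf y_t$.

We prove (b) and (c) by induction. For $t=0$, (c) holds because the family is distributed. Suppose that (c) holds for $t-1$. The features on a walk assigned to $h$ are then functions of $x_{-h},\mathbf y_1,\dots,\mathbf y_{t-1}$, which gives (b). For a public pair we have $\mathbf m^{(t)}=R_t$. For a pair private to $i$, the difference $\mathbf m^{(t)}-R_t$ is a sum over walks whose steps are public or private to $i$. It is thus a function of $x_i,\mathbf y_1,\dots,\mathbf y_{t-1}$. Applying the update function gives (c). ∎

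The parties can broadcast the entries of $\mathbf y_1,\mathbf y_2,\dots$ in turn, each as an element of the corresponding set $Y_t$. We obtain the following.

**Corollary 4.3.** *If an $(\ell-1)$-walk MPNN $M$ has bandwidth $\beta$ on a distributed family $(G_x)$, then $\eta_M^{G_x}(v^*,w^*)$ is computed by a $k$-party protocol of cost $\mathcal O(\beta)$.* ∎

## 5 Lower bounds on the cost of shorter walks

### 5.1 Countable case

We need a lower bound for the generalised inner product over a large field. The argument is that of Babai et al. (1992), and we include it for the dependence on the size of the field.

**Proposition 5.1.** *Let $q$ be prime, and let $f(x):=\sum_{c\in[m]}\prod_{i\in[k]}x_i(c)$ for $x_1,\dots,x_k\in\mathbb Z_q^m$. A protocol that computes $f$ on at least two thirds of all inputs has cost at least $2^{-k}m\log\frac q{k-1}-3$.*

*Proof.* Let $\zeta\neq1$ be a $q$th root of unity, and let $\chi$ be the indicator of a transcript. Expectations are over uniform inputs. Apply the Cauchy-Schwarz inequality once for each $h$, removing the factor $\chi_h$ and duplicating $x_h$. As $f$ is multilinear, this yields
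$$
\bigl|\mathbb E_x\,\chi(x)\zeta^{f(x)}\bigr|^{2^k}\leq\mathbb E_{x,x'}\,\zeta^{f(x-x')}=\Bigl(\Pr_{z\in\mathbb Z_q^{k-1}}[z_1\cdots z_{k-1}=0]\Bigr)^m\leq\Bigl(\frac{k-1}q\Bigr)^m .
$$
The indicator of $f(x)=a$ is the average of $\zeta^{f(x)-a}$ over all $q$th roots of unity $\zeta$. A protocol of cost $B$ has at most $2^B$ transcripts. It is therefore correct with probability at most $1/q+2^B((k-1)/q)^{m/2^k}$. Since $2/3-1/q\geq1/6$, the bound follows. ∎

**Theorem 5.2.** *Let $k+2\leq K\leq n^{1/3}$, and let $\Sigma$ be a set of $K$ labels. There is a one-round $\ell$-walk MPNN $M'$ with messages in $\{0,1\}$ such that every $(\ell-1)$-walk MPNN simulating $M'$ on $n$-vertex graphs with labels in $\Sigma$ has bandwidth $\Omega(K\log n)$.*

*Proof.* Let $m:=\lfloor(K-2)/k\rfloor$. We give $km+2$ of the labels the names *loop*, *blank*, and $(i,c)$ for $i\in[k]$ and $c\in[m]$. The message of $M'$ is $1$ if, for some $c$, all of $(1,c),\dots,(k,c)$ occur on the walk, and it is $0$ otherwise. The output of $M'$ is the sum of the messages.

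Choose a prime $q$ with $p/(2m)<q\leq p/m$. Then $q=\Omega(n^{1/6})$. Fix disjoint ordered sets $J_1,\dots,J_m\subseteq\mathbb Z_p$ of size $q$. For $x_1,\dots,x_k\in\{0,\dots,q-1\}^m$ we define $G_x$ as follows. A data pair of $i$ gets the label $(i,c)$ if its position is among the first $x_i(c)$ elements of $J_c$. Every other pair is labelled *loop* or *blank*, as appropriate.

This family is distributed. Only complete walks send the message $1$, so Proposition 4.1 gives
$$
\eta_{M'}^{G_x}(v^*,w^*)=N\sum_{c\in[m]}\prod_{i\in[k]}x_i(c).
$$
This integer determines $f(x)$. By Corollary 4.3, a simulating network of bandwidth $\beta$ yields a protocol for $f$ of cost $\mathcal O(\beta)$. Proposition 5.1 gives $\beta=\Omega(m\log q)=\Omega(K\log n)$. ∎

Together with (1) and Proposition 3.1, this determines the cost up to a constant factor.

**Corollary 5.3.** *Among $(\ell-1)$-walk MPNNs with $\mathcal O(\log n)$-bit messages and any number of rounds, the least total width needed to simulate $M'$ is $\Theta(K)$.* ∎

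**Remark 5.4.** Random weights, and hence random hashing, do not help. Suppose that a network of bandwidth at most $\beta$ and its decoding function are drawn at random, and that on each graph the result is correct with probability at least $2/3$. Then one fixed choice is correct on two thirds of the graphs $G_x$, and Proposition 5.1 still applies.

### 5.2 Uncountable case

We now allow exact real arithmetic. Let $M_{\exp}$ be the one-round $\ell$-walk MPNN on scalar labels with output
$$
\sum_{v=v_0,\dots,v_\ell=w}\exp\bigl(\eta(v_0,v_1)\,\eta(v_1,v_2)\cdots\eta(v_{\ell-1},v_\ell)\bigr).
$$
Up to a rescaling of labels, this is the aggregation that two of the learnable architectures in Geerts (2020, Section 6.2) are designed to approximate. Without the exponential, it would be a matrix power.

We call a function *piecewise smooth* if its domain $\mathbb R^a$ is a countable union of closed sets, on each of which it agrees with a $C^\infty$ function defined on an open neighbourhood of that set. This class is closed under tupling, sums and composition. It contains products, thresholds, rounding, and multi layer perceptrons (MLPs) with the usual activations.

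**Theorem 5.5.** *Every $(\ell-1)$-walk MPNN with piecewise smooth message and update functions that simulates $M_{\exp}$ on $n$-vertex graphs with labels in $[0,1]$ has total width $\Omega(n_\ell)$.*

The proof extends the mixed Hessian bound of Abelson (1980) from two parties to $k$ parties. The rank of a matrix is replaced by the partition rank of Naslund (2020). We bound the latter through common zeros, following the idea of Kopparty et al. (2020).

For a smooth function $g$ of $x=(x_1,\dots,x_k)\in(\mathbb R^p)^k$ and $S\subseteq[k]$, let $\partial_Sg$ be the multilinear form in $(z_i)_{i\in S}$ obtained by differentiating once in each block $x_i$ with $i\in S$, in the direction $z_i$. We extend these forms to complex arguments.

A $k$-linear form $\Phi$ on $\mathbb C^p$ is *nonsingular* if the linear form $\Phi(z,\dots,z,\cdot)$ vanishes only for $z=0$. This says that $p$ homogeneous polynomials in $p$ variables have no common nonzero root. Equivalently, their resultant, which is a polynomial in the coefficients of $\Phi$, is nonzero (Cox et al., 2005, Chapter 3).

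**Proposition 5.6.** *Let $E(x):=\sum_{j_1,\dots,j_k}\exp(x_1(j_1)\cdots x_k(j_k))$. The form $\partial_{[k]}E$ is nonsingular on a dense open subset of $(\mathbb R^p)^k$.*

*Proof.* The resultant is a real-analytic function of $x$, so it suffices to find one nonsingular point. We index coordinates by $j\in[p]$ and take $x_i(j):=\varepsilon j$, with $0<\varepsilon\leq1$. We have $E=\sum_{r\geq0}\frac1{r!}\prod_i\sum_jx_i(j)^r$. At the chosen point, this gives
$$
\partial_{[k]}E(z_1,\dots,z_k)=\sum_{r\geq1}\frac{r^k}{r!}\prod_{i\in[k]}u_r(z_i),\qquad u_r(z):=\varepsilon^{r-1}\sum_{j\in[p]}j^{r-1}z(j).
$$
By the Vandermonde determinant, $u_1,\dots,u_p$ are coordinates on $\mathbb C^p$, and $\|z\|_1\leq C\varepsilon^{1-p}\max_{s\leq p}|u_s(z)|$ with $C$ independent of $\varepsilon$. For $r>p$ it follows that
$$
|u_r(z)|\leq Cp^{r}\varepsilon^{r-p}\max_{s\leq p}|u_s(z)|.
$$
Written in these coordinates, the form therefore tends, as $\varepsilon\to0$, to the diagonal form with coefficients $r^k/r!$ for $r\in[p]$. That form is nonsingular. Nonsingularity is an open condition and does not depend on the coordinates, so it holds for small $\varepsilon$. ∎

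*Proof of Theorem 5.5.* For $x_1,\dots,x_k\in(0,1)^{\mathbb Z_p}$, let $G_x$ give the label $x_i(j)$ to the data pairs of $i$ in position $j$. Loops get the label $0$, and all other pairs get $1$. This family is distributed. Let $F(x)$ be the output of $M_{\exp}$ at $(v^*,w^*)$. By Proposition 4.1, the complete walks contribute $N\cdot E(x)$ to $F$. The message of any other walk is independent of some $x_i$. Hence $\partial_{[k]}F=N\,\partial_{[k]}E$.

Let $M$ be a simulating network of total width $D$. List the coordinates of the vectors of Proposition 4.2, round by round, as $y=(y_1,\dots,y_{D'})$, where $D'=\mathcal O(D)$. Then
$$
y_s=\varphi_s(x_{-h_s},y_1,\dots,y_{s-1})\tag{4}
$$
for some $h_s\in[k]$ and some piecewise smooth $\varphi_s$. Since $(v^*,w^*)$ is public, $y(x)=y(x')$ implies $F(x)=F(x')$.

We first pass to an open set on which everything is smooth. Suppose that $y_1,\dots,y_{s-1}$ are smooth on a nonempty open set of inputs. The preimages of the pieces of $\varphi_s$ are relatively closed and cover this set. By the Baire category theorem, one of them has an interior point. Repeating this for $s=1,\dots,D'$, we obtain a nonempty open set on which (4) holds with smooth functions $\varphi_s$.

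We shrink this set so that the Jacobian of $y$ has constant rank. By Proposition 5.6, it contains a point $x^0$ at which $\partial_{[k]}F$ is nonsingular. The function $F$ is smooth and constant on the fibres of $y$. By the constant rank theorem, $F=\psi(y)$ near $x^0$ for a smooth $\psi$. So (4) also holds for $y_{D'+1}:=F$.

From now on all derivatives are evaluated at $x^0$. Let $\mathcal W$ be the linear space of all forms
$$
\sum_{u\leq D'}\ \sum_{\emptyset\neq S\subsetneq[k]}\partial_Sy_u\cdot\Psi_{u,S},
$$
where $\Psi_{u,S}$ is any multilinear form in $(z_i)_{i\notin S}$. We claim that $\partial_{[k]}y_s\in\mathcal W$ for all $s\leq D'+1$.

Let $h=h_s$. The block $x_h$ enters (4) only through earlier $y_u$. Near $x^0$, the chain rule thus gives $\partial_{\{h\}}y_s=\sum_{u<s}g_u\,\partial_{\{h\}}y_u$ with smooth scalar functions $g_u$ of $x$. Differentiating in the other $k-1$ blocks, we find
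$$
\partial_{[k]}y_s=\sum_{u<s}\ \sum_{S\ni h}\partial_Sy_u\cdot\partial_{[k]\setminus S}\,g_u .
$$
The terms with $S\neq[k]$ lie in $\mathcal W$ by definition. Those with $S=[k]$ lie in $\mathcal W$ by induction on $s$. This proves the claim.

Consequently, $\partial_{[k]}F$ is a sum of at most $2^kD'$ products of two multilinear forms in complementary nonempty sets of arguments. In each product, take the factor that does not involve $z_k$, and set all its arguments equal to $z$. This gives at most $2^kD'$ homogeneous polynomials in $z\in\mathbb C^p$, each zero or of positive degree. If $2^kD'<p$, they have a common root $z\neq0$. Then $\partial_{[k]}F(z,\dots,z,\cdot)=0$, contrary to the choice of $x^0$. Hence $D'\geq p/2^k$ and $D=\Omega(n_\ell)$. ∎

**Remark 5.7.** Polynomial width is enough, already with walks of length two. The multiset of the $n^{\ell-1}$ products along walks is determined by its first $n^{\ell-1}$ power sums, and Remark 3.2 applies to each of them.

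## 6 Separating graph neural networks on unlabelled graphs

So far the hard instances carried many labels. We next let the network compute those labels itself, as numbers of triangles.

In a simple graph, a *leaf* is a vertex of degree one. Let $\kappa(v)$ be the number of pairs $(u,u')$ such that $u$ is a neighbour of $v$ and $u'$ is a leaf adjacent to $u$. The *weight* of an edge $vw$ is $\kappa(v)+\kappa(w)$. We consider the following property.

> $\mathcal Q_\ell$: There are edges $e_1,\dots,e_k$ of weights $1,\dots,k$ which all lie in the same positive number of triangles and, if $\ell$ is even, are such that $e_1$ and $e_2$ share a vertex.

A network *decides* $\mathcal Q_\ell$ on a class of graphs if one fixed function of its output, at any pair, tells whether the graph has the property.

### 6.1 Graphs of a fixed size

**Theorem 6.1.**

*(a) There is a six-round $\ell$-walk MPNN of total width seven, whose functions are ReLU MLPs that do not depend on $n$, with the following behaviour. At every pair of every simple graph, it outputs $1$ if $\mathcal Q_\ell$ holds and $0$ otherwise.*

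*(b) Every $(\ell-1)$-walk MPNN that decides $\mathcal Q_\ell$ on $n$-vertex graphs has bandwidth $\Omega(n_\ell)$.*

*(c) A 2-walk MPNN with total width $\mathcal O(n)$ and $\mathcal O(1)$-bit messages decides $\mathcal Q_\ell$ on $n$-vertex graphs.*

*Proof.* (a) Write $\alpha$ for the edge indicator. Every update keeps the previous feature and appends new values. The first three rounds use walks $(v,u,w)$.

1. Sum $\alpha(v,u)$ and $\alpha(v,u)\alpha(u,w)$. Store $\min(\deg v,2)$ and the number $\tau(v,w)$ of common neighbours.
2. Sum $\alpha(v,u)\cdot[\deg u=1]$, reading the second factor from the pair $(u,w)$. Store the minimum $\lambda(v)$ of this sum and $k+1$.
3. Sum $\lambda(u)(\alpha(v,u)+\alpha(u,w))$, and store the result $\omega(v,w)$.

For $i\in[k]$, an edge has weight $i$ exactly when $\omega=i$, because truncation only affects values above $k$.

Round four uses walks of length $\ell$. We mark steps $1,3,5,\dots,\ell$ if $\ell$ is odd, and steps $1,2,4,\dots,\ell$ if $\ell$ is even. In both cases $k$ steps are marked. Let $\alpha_i,\tau_i,\omega_i$ be the values on the $i$th marked step. The message is
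$$
\mathrm{ReLU}\Bigl(1-\mathrm{ReLU}(1-\tau_1)-\sum_{i\in[k]}\bigl(1-\alpha_i+|\tau_i-\tau_1|+|\omega_i-i|\bigr)\Bigr).
$$
All arguments are integers. The message is thus $1$ if the marked steps witness $\mathcal Q_\ell$, and $0$ otherwise. Every witness occurs on some walk, since the unmarked steps are unconstrained. Each pair stores a flag, the minimum of its sum and $1$.

Rounds five and six replace the flag of $(v,w)$ by $\min(1,\sum_u\mathrm{flag}(u,w))$ and then by $\min(1,\sum_u\mathrm{flag}(v,u))$. The final flag is the output.

Outside round four, messages depend only on coordinates that range over a fixed finite set. They are therefore computed by ReLU MLPs, also after padding the walks with loops. The message of round four and all updates are computed by ReLU MLPs as well.

(b) Let $m:=\lfloor p/2\rfloor$, and regard $[m]$ as a subset of $\mathbb Z_p$. For sets $x_1,\dots,x_k\subseteq[m]$, we define a simple graph $G_x$ on $V$ with the following edges.

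- A vertex $a\in A_i$ is adjacent to $b\in B_i$ if $\mathrm{pos}(a,b)\in x_i$.
- A vertex $c\in C_i$ is adjacent to $b\in B_i$ if $\mathrm{pos}(c,b)\in[m]$.
- A vertex $a\in A_i$ is adjacent to the copies of $a\theta_0,\dots,a\theta_{m-1}$ in $C_i$.
- The set $U$ consists of $k+1$ stars, where the $i$th star has a centre and $i$ leaves. For $i\leq k$, the $i$th centre is adjacent to all of $A_i$. The last centre is adjacent to all of $C_1\cup\dots\cup C_k$.

This family is distributed. As $m\geq2$, the only leaves of $G_x$ are the leaves of the stars. Hence $\kappa$ equals $i$ on $A_i$, equals $0$ on $B_i$, and equals $k+1$ on $C_i$. No triangle meets $U$, since the neighbourhood of each centre is an independent set. Among the edges that lie in a triangle, those of weight $i\in[k]$ are thus exactly those between $A_i$ and $B_i$.

Let $ab$ be an edge between $A_i$ and $B_i$, in position $j\in[m]$. All common neighbours of $a$ and $b$ lie in $C_i$. By (2), they correspond to the $s\in\{0,\dots,m-1\}$ with $j-s\in[m]$ modulo $p$. Since $p\geq2m$, these are $s=0,\dots,j-1$. So the edge lies in exactly $j$ triangles.

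Again by (2), every $b\in B_i$ is incident with an edge to $A_i$ in each position $j\in x_i$. The condition that $e_1$ and $e_2$ share a vertex is therefore no restriction. We conclude that $G_x$ has $\mathcal Q_\ell$ if and only if $x_1\cap\dots\cap x_k\neq\emptyset$. Corollary 4.3 and the theorem of Rao and Yehudayoff give bandwidth $\Omega(m)=\Omega(n_\ell)$.

(c) Run the first three rounds of (a). One round of width $kn$ then determines, for each vertex $v$ and all $i\in[k]$ and $j\in[n]$, whether $v$ is incident with an edge of weight $i$ that lies in exactly $j$ triangles. A final round sums these indicators over all vertices. For each $j$, it also sums the product of the indicators for $i=1$ and $i=2$. The result determines $\mathcal Q_\ell$. ∎

By (c) and the upper bound of Geerts (2020), $\mathcal Q_\ell$ is invariant under 2-WL. For odd $\ell$, the bound in (b) is optimal up to a factor $\mathcal O(\log n)$.

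For walks of length two we can also dispense with sum aggregation. By a *pair network* we mean any network in which $\eta^{(t)}(v,w)$ is a function of $\eta^{(t-1)}(v,w)$, of $\eta^{(t-1)}(w,v)$, and of the multiset of all pairs $(\eta^{(t-1)}(v,u),\eta^{(t-1)}(u,w))$. This covers the layers of Maron et al. (2019) and the triangular attention of Bergen et al. (2021).

**Proposition 6.2.** *If a pair network with $T$ rounds, whose features are stored in $b$ bits, decides $\mathcal Q_5$ on $n$-vertex graphs, then $Tb=\Omega(n)$.*

*Proof.* We use the graphs $G_x$ of Theorem 6.1(b) with $\ell=5$. Then $k=3$, and $V_1,V_2,V_3$ are disjoint. We maintain that all public features have been broadcast, and that the features private to $i$ are determined by $x_i$ and the broadcasts.

The update of a pair private to $i$ reads only pairs that are public or private to $i$, so it needs no communication. The update of a public pair $(v,w)$ reads only pairs that contain $v$ or $w$. Some $V_h$ contains neither vertex, so party $h$ can compute the new feature and broadcast it. One broadcast for each of the $\mathcal O(1)$ public orbits suffices. This decides disjointness of three subsets of $[m]$ at cost $\mathcal O(Tb)$, where $m=\Theta(n)$. ∎

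### 6.2 Graphs of all sizes

Finally, we consider networks whose depth, dimensions and weights do not depend on $n$.

**Corollary 6.3.** *Let $M$ be a fixed $(\ell-1)$-walk MPNN.*

*(a) Suppose that each function of $M$ agrees, at every point, with one of finitely many polynomial maps with real coefficients. Then $M$ does not decide $\mathcal Q_\ell$ on all simple graphs.*

*(b) Suppose that each function $g$ of $M$ satisfies $\|g(a)-g(a')\|\leq C(1+\|a\|+\|a'\|)^C\|a-a'\|$ for some constant $C$. Then $M$ cannot output at least $2/3$ on all graphs with $\mathcal Q_\ell$ and at most $1/3$ on all other graphs.*

*In particular, the graph properties decided by ReLU $\ell$-walk MPNNs form a strictly increasing chain for $\ell=2,3,4,\dots$*

*Proof.* (a) There are a finite set $\Lambda\subseteq\mathbb R$ and a constant $c$ with the following property. On $n$-vertex graphs, each coordinate of each feature, message and partial sum is a linear combination of $\Lambda$ with integer coefficients of absolute value at most $n^c$. This is true of the input. After enlarging $\Lambda$ and $c$, it is preserved by finitely many polynomial maps and by sums of polynomially many terms. Hence $M$ has bandwidth $\mathcal O(\log n)$, and Theorem 6.1(b) applies.

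(b) Let $M_c$ be obtained from $M$ by rounding all message coordinates to multiples of $n^{-c}$, where $c>0$. The functions of $M$ have polynomial growth. All values in $M$ and $M_c$ are therefore bounded by a polynomial in $n$ that does not depend on $c$. On this range the functions have polynomially bounded Lipschitz constants. The outputs of $M$ and $M_c$ thus differ by at most $n^{c_0-c}$, with $c_0$ independent of $c$. If $M$ had the stated behaviour, then $M_{c_0+1}$ would decide $\mathcal Q_\ell$ for large $n$. By (1) it has bandwidth $\mathcal O(\log n)$, contradicting Theorem 6.1(b).

The last statement follows from (a) and Theorem 6.1(a). ∎

Part (a) covers ReLU and threshold activations together with products, and requires no margin. Part (b) covers activations such as the sigmoid, tanh and GELU, again together with products.

## 7 Conclusion

All walk MPNNs have the distinguishing power of 2-WL, yet each additional step lets small networks compute more, and depth does not make up for it. The gain comes from messages that combine the features on a walk other than by a product. For $K$ labels, removing one step costs a factor $\Theta(K)$ in total width in the worst case.

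Some questions remain open. We do not know whether $\sqrt n$ can be replaced by $n$ for even $\ell$, and our upper and lower bounds for real labels do not match. Furthermore, identity (3) uses the fact that, by definition, a message does not see the feature of the pair that receives it. We do not know whether the hierarchy remains strict at every level when it does.
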